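# No Pruning Method Beats Greedy: The Exact Worst-Case Number of Winning Tickets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Wu and Liu showed that greedy pruning reduces the error exponentially in the number of retained neurons, at a speed set by the inradius $\lambda$ of the convex hull of the neurons. We ask whether any other method has a better guarantee. For convex weights the answer is no, not even by a constant factor. For every $\lambda$ and every size $n$, we compute the worst-case loss of the best $n$-neuron subnetwork exactly, and greedy local imitation attains it. For $\lambda\le 1/2$, the fixed-step greedy rule is likewise exactly optimal among equally weighted subnetworks. The extremal networks are built from digraphs with no short cycles in which every small set of vertices has a common out-neighbor. We also show that negative weights do not improve the exponent, and that $\Theta(\lambda^{-2}\log(1+\lambda^2\min\{N,1/\epsilon\}))$ neurons are necessary and sufficient at width $N$ and loss $\epsilon$.

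## 1 Introduction

Neuron pruning replaces a wide layer by a weighted combination of a few of its neurons. Random sampling gives loss $\mathcal O(1/n)$ with $n$ neurons. Ye et al. (2020b) obtained $\mathcal O(\exp(-cn))$ with a greedy method called local imitation, and $\mathcal O(n^{-2})$ with its fixed-step variants. Their proof rests on one geometric fact: the convex hull of the neurons contains a ball, of some radius $\lambda$, around the full layer. It follows that $\mathcal O(\lambda^{-2}\log(1/\epsilon))$ neurons suffice for loss $\epsilon$.

A greedy method inspects very few of the $\binom Nn$ subnetworks, so one might expect exhaustive search to have a better guarantee. The same question arises for the approximate Carathéodory theorem at an interior point, where the same upper bound is known (Mirrokni et al., 2017; Combettes and Pokutta, 2023). The standard hard instance, a regular simplex, has only $1+1/\lambda$ vertices. We know of no earlier lower bound on sparsity that grows with $\log(1/\epsilon)$ at fixed $\lambda$.

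In this paper we show that greedy search and exhaustive search have **the same worst-case loss**, for every $n$ and $\lambda$. This gives the sharp dimension-free Carathéodory theorem for interior points in Euclidean space. We then treat equal weights, negative weights, bounded width and multiple layers. Table 1 compares the bounds.

| | Neurons needed for loss $\epsilon$ | Lower bound | Exact worst-case loss |
|---|---|---|---|
| Simplex example (Jaggi, 2013) | $\Omega(\min\{1/\epsilon,1/\lambda\})$ | ✓ | × |
| Mirrokni et al. (2017); Ye et al. (2020b); Combettes and Pokutta (2023) | $\mathcal O(\lambda^{-2}\log(1/\epsilon))$ | × | × |
| This paper | $\Theta(\lambda^{-2}\log(1+\lambda^2/\epsilon))$ | ✓ | ✓ |

*Table 1: Bounds for layers of unrestricted width, radius $1$ and inradius $\lambda\le1/2$.*

**Notation.** We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. Norms are Euclidean, $\|A\|_0$ counts nonzero entries, and $\mathcal B(\rho)$ is the closed ball of radius $\rho$ around the origin. The probability simplex is $\Omega_N$. Throughout, $0<\lambda<1$ and $q=\sqrt{1-\lambda^2}$.

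## 2 Background and Main Results

**Problem Setup.** We use the model of Ye et al. (2020b). A layer $F_\ell(z)=\frac1N\sum_{i}\sigma(\theta_i,z)$ is evaluated on inputs $z^{(1)},\dots,z^{(m)}$. Pruning replaces it by $\sum_i a_i\sigma(\theta_i,z)$, where $A=[a_1,\dots,a_N]\in\Omega_N$ is sparse. Define the features and the centered features by
$$h_i=m^{-1/2}\big(\sigma(\theta_i,z^{(j)})\big)_{j\in[m]},\qquad v_i=h_i-\frac1N\sum_{i'}h_{i'} .$$
Whenever $\sum_i a_i=1$, the mean squared discrepancy between the pruned and the full layer is
$$\bar{\mathbb D}[A]=\Big\|\sum_i a_iv_i\Big\|^2 .$$

**Assumption 1.** All $\|v_i\|\le1$, and $\operatorname{conv}\{v_i\}\supseteq\mathcal B(\lambda)\cap\operatorname{span}\{v_i\}$.

We call such a layer *$\lambda$-round*. After rescaling, every layer is $\lambda$-round for some $\lambda>0$ (Ye et al., 2020b, Lemma 3). For a layer of radius $R$ and inradius $\rho$, take $\lambda=\rho/R$ and multiply all losses by $R^2$.

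The examples in Sections 2.1–2.3 are networks with one hidden ReLU layer and scalar output. For them $\bar{\mathbb D}$ equals the discrepancy $\mathbb D$ at the network output. All proofs are in the Appendix.

### 2.1 Greedy Local Imitation Is Exactly Optimal

Local imitation starts from the best single neuron. Given the current residual $x=\sum_i a_iv_i$, it chooses $i$ and $\gamma$ to minimize $\|(1-\gamma)x+\gamma v_i\|$. The allowed values of $\gamma$ are those that keep the weights nonnegative, and they include $[0,1]$. After $k-1$ updates, at most $k$ neurons are in use. Define
$$r_1=1,\qquad r_{k+1}=\varphi(r_k),\qquad \varphi(t)=\frac{qt}{\sqrt{1+2\lambda t+t^2}} .$$

**Theorem 1 (Exact Rate).**

(a) On every $\lambda$-round layer, local imitation has loss at most $r_k^2$ after $k-1$ updates.

(b) For every $n\ge1$ and $\delta>0$ there is a $\lambda$-round ReLU layer on which
$$\bar{\mathbb D}[A]\ge(1-\delta)\,r_k^2\qquad\text{for all }k\le n\text{ and all }A\in\Omega_N\text{ with }\|A\|_0\le k .$$

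(c) For every $k\ge 1$,
$$\frac19\cdot\frac{\lambda^2(1-\lambda^2)^{k-1}}{1-(1-\lambda^2)^k}\ \le\ r_k^2\ \le\ \frac{\lambda^2(1-\lambda^2)^{k-1}}{1-(1-\lambda^2)^k}.$$

In particular,
$$\sup_{\lambda\text{-round layers}}\ \ \min_{A\in\Omega_N,\ \|A\|_0\le n}\bar{\mathbb D}[A]=r_n^2 .$$
Part (a) is the classical Frank–Wolfe estimate with no term discarded. Part (b) is our main contribution. The layer in (b) has to depend on $n$, since every layer has zero loss at its full width.

**Remark (idea of the construction).** To obtain inradius $\lambda$, we give each unit direction $u$ a neuron $\lambda u+q\boldsymbol e$. The *tag* $\boldsymbol e$ is a basis vector orthogonal to $u$. In infinite dimension we could create the neurons one at a time, always with a fresh tag. In any subnetwork, the tag of the youngest neuron could then not be canceled, and this forces exactly the greedy recursion.

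In finite dimension the tags run out, and the tag directions need neurons of their own. The resulting cycles can help the pruner. For instance, $-\lambda\boldsymbol e_2+q\boldsymbol e_1$ and $-\lambda\boldsymbol e_1+q\boldsymbol e_2$ partly cancel each other's tags. Cycles cannot be avoided, but we can make all of them longer than $n$. A subnetwork of $n$ neurons then behaves as in the infinite construction.

### 2.2 Fixed Steps Are Exactly Optimal for Equal Weights

With step size $1/(k+1)$, greedy pruning returns the average of $k$ neurons, with repetitions allowed. The sum of their centered features starts at $W_0=0$ and is updated by $W_{k+1}=W_k+v_i$, where $i$ minimizes $\|W_k+v_i\|$. When the later layers are the identity, this is also the global imitation method of Ye et al. (2020b). Define
$$w_1=1,\qquad w_{k+1}=\psi(w_k),\qquad\psi(t)=\sqrt{t^2-2\lambda t+1}.$$

**Theorem 2 (Equal Weights).** Let $\lambda\le1/2$. Then $w_k$ is nondecreasing with limit $1/(2\lambda)$, and the following hold.

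(a) On every $\lambda$-round layer, the fixed-step rule has loss at most $w_k^2/k^2$ after $k$ steps.

(b) The layer in Theorem 1(b) can be chosen so that, in addition, for all $k\le n$, every average of $k$ of its neurons, with repetitions allowed, has loss at least $(1-\delta)w_k^2/k^2$.

So the rate $k^{-2}$ is forced by equal weights, however the neurons are selected. Its sharp asymptotic constant is $1/(4\lambda^2)$.

### 2.3 Negative Weights and Bounded Width

Some pruning methods refit the weights by least squares. We call $A\in\mathbb R^N$ *signed* if it is only required to satisfy $\sum_i a_i=1$. Signed weights can cancel a tag by subtraction, but they do not improve the exponent.

**Theorem 3 (Signed Weights).** For every $n\ge 1$ there is a $\lambda$-round ReLU layer on which every signed $A$ with $\|A\|_0\le n$ has $\bar{\mathbb D}[A]\ge(1-\lambda^2)^n/(3n)$.

The layers of Theorem 1 are very wide: our bound on their width is a tower of exponentials of height $\mathcal O(n)$. We use that width only to obtain the exact constant. Let $n^*(\lambda,N,\epsilon)$ be the least $n$ such that every $\lambda$-round layer with at most $N$ neurons can be pruned to at most $n$ neurons with loss at most $\epsilon$.

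**Theorem 4 (Every Width).** For $\lambda\le1/2$, $N\ge1$ and $0\le\epsilon\le1$,
$$n^*(\lambda,N,\epsilon)=\Theta\Big(\lambda^{-2}\log\big(1+\lambda^2\min\{N,1/\epsilon\}\big)\Big),$$
with absolute implied constants and $1/0=\infty$. The same holds with signed weights.

Thus logarithmically many tickets are necessary already at width $N\approx1/\epsilon$.

### 2.4 Pruning All Layers

Prune $L$ layers in order, giving layer $\ell$ a budget of $n_\ell$ neurons. Suppose each layer is $\lambda$-round when its turn comes, and the unpruned map that follows it is $1$-Lipschitz. Theorem 1(a) and the triangle inequality give $\sqrt{\mathbb D}\le\sum_\ell r_{n_\ell}$, as in Ye et al. (2020b, Theorem 6). Choosing all layers jointly gains at most a constant factor, at any depth.

**Theorem 5 (All Layers).** For all $L$ and $n$ there is a network with $L$ layers of vector-valued piecewise linear neurons and a fixed readout that satisfies these two conditions and has the following property. Every choice of $A_1,\dots,A_L\in\Omega_N$ with $\|A_\ell\|_0\le n_\ell\le n$ has $\sqrt{\mathbb D}\ge\frac13\sum_\ell r_{n_\ell}$.

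## 3 Related Work

**Greedy Method.** Linear convergence of Frank–Wolfe at an interior optimum is due to Guélat and Marcotte (1986). Estimates close to Theorem 1(a) appear in Epelman and Freund (2000) and Beck and Teboulle (2004). Theorem 2(a) refines the argument for herding (Chen et al., 2010) and greedy forward selection (Ye et al., 2020a). Recent oracle lower bounds give polynomial rates on strongly convex or smooth sets (Grimmer and Liu, 2026; Pokutta, 2026). Theorem 1(b) concerns the linear rate. It applies to every method that outputs a convex combination of $k$ vertices, including the away-step, pairwise and fully corrective variants.

**Approximate Carathéodory Theorems.** Without an inscribed ball, the simplex is asymptotically extremal in Euclidean space (Adiprasito et al., 2020), and Mirrokni et al. (2017) give tight orders in $\ell_p$ for $p\ge2$. Those lower bounds do not keep the inradius fixed as $\epsilon\to0$. Our Theorems 3 and 4 use standard Gaussian tools, including the random covering argument of Wyner (1967).

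**Digraphs Without Short Cycles.** The digraphs we use were found by Anbalagan et al. (2015, Theorem 4.4), who deduced them from a theorem of Haight (1973) on sumsets. They applied them to the support size of well-supported Nash equilibria. Lemma 1 below is their result with the arcs reversed. We include a short proof adapted from Ruzsa's (2016) approach to Haight's theorem. The use of these digraphs to build extremal polytopes appears to be new.

**Theory on Lottery Tickets.** Pensia et al. (2020) and Ferre' et al. (2026) study how wide a random network must be to contain a good subnetwork. We instead bound the size of the subnetwork when the target is the given layer itself.

## 4 Conclusion

No guarantee for convex pruning that depends only on the radius and the inradius can improve on $r_n^2$, and greedy local imitation achieves this value. Better guarantees must use more information about the network. If that information is the width, Theorem 4 gives the possible gain. For signed weights we have determined the exponent, but a factor of order $n$ in the loss remains open at fixed $\lambda$.

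## Appendix

We first record some properties of the two recursions. The function $\varphi$ is increasing and $\varphi(t)\le t$, so $r_k$ is nonincreasing. For $t\ge0$ let
$$Q_t(\gamma)=\big((1-\gamma)t-\gamma\lambda\big)^2+\gamma^2q^2=(1-\gamma)^2t^2-2\gamma(1-\gamma)\lambda t+\gamma^2 .$$
This quadratic is minimized at $\gamma=(t^2+\lambda t)/(t^2+2\lambda t+1)\in[0,1]$, and
$$\min_\gamma Q_t(\gamma)=\varphi(t)^2.\tag{1}$$

Let $\lambda\le1/2$. On $[1,1/(2\lambda)]$ the function $\psi$ is increasing, satisfies $\psi(t)\ge t$, and fixes only the right endpoint. Hence $w_k$ is nondecreasing with limit $1/(2\lambda)$. Summing $w_{j+1}^2-w_j^2=1-2\lambda w_j$ gives
$$w_k^2\le k,\qquad w_{j+b}^2\le w_j^2+b(1-2\lambda w_j).\tag{2}$$

We also use the standard fact that a compact convex set contains $\mathcal B(\rho)$ if and only if, for every unit $z$, it has a point $y$ with $\langle y,z\rangle\ge\rho$.

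### Technical Lemmas

**Lemma 1** (Anbalagan et al., 2015). For all $K,n\ge1$ there are a finite nonempty set $G$ and a map $\tau:G^K\to G$ with the following property. The digraph on $G$ with arcs $x_a\to\tau(\boldsymbol x)$, for $\boldsymbol x\in G^K$ and $a\in[K]$, has no loop and no directed cycle of length at most $n$.

**Lemma 2.** Let $\boldsymbol e_1,\dots,\boldsymbol e_T$ be orthonormal. For $i\in[k]$ let $y_i=\lambda p_i+q\boldsymbol e_{s(i)}$, where $p_i$ is a unit vector orthogonal to $\boldsymbol e_s$ for every $s\ge s(i)$. The tags $s(i)\in[T]$ need not be distinct. Then every convex combination of the $y_i$ has norm at least $r_k$. If $\lambda\le1/2$, then also $\|\sum_i y_i\|\ge w_k$.

**Lemma 3.** Let $\eta>0$, and let $Y\subset\mathbb R^d$ be finite with $\mathcal B(\lambda+3\eta)\subseteq\operatorname{conv}Y\subseteq\mathcal B(1+\eta)$. Then there are a vector $c$ with $\|c\|\le\eta$ and a $\lambda$-round ReLU layer whose centered features are the vectors $(y-c)/(1+2\eta)$, $y\in Y$, with repetitions.

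**Lemma 4.** Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^d$, with average $\bar g$. Fix $I\subset[N]$ with $|I|=n\le d$ and $n<N$. The squared distances from $0$ and from $\bar g$ to the affine hull of $\{g_i\}_{i\in I}$ are distributed as $\frac1n\chi^2_{d-n+1}$ and $(\frac1n-\frac1N)\chi^2_{d-n+1}$, respectively. Moreover, $\mathbb P(\chi^2_k\le tk)\le(et)^{k/2}$ for all $t>0$.

### Proof of Main Theorems

#### Proof of Theorems 1(a) and 2(a)

Let $x\in\operatorname{span}\{v_i\}$ and $t=\|x\|$. By Assumption 1, some $i$ has $\langle v_i,x\rangle\le-\lambda t$. For this $i$ and all $\gamma\in[0,1]$,
$$\|(1-\gamma)x+\gamma v_i\|^2\le Q_t(\gamma),\qquad\|x+v_i\|\le\psi(t).$$
By (1), local imitation turns a residual of norm $t$ into one of norm at most $\varphi(t)$. The first residual has norm at most $1$ and $\varphi$ is increasing. This proves Theorem 1(a).

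For the fixed-step rule, $\|W_1\|\le1$. If $\|W_k\|\le w_k$, then the convexity of $\psi^2$ gives $\|W_{k+1}\|\le\max\{\psi(0),\psi(w_k)\}=w_{k+1}$. The loss after $k$ steps is $\|W_k\|^2/k^2$. ∎

#### Proof of Theorems 1(b) and 2(b)

*Construction.* Take $\eta>0$ so small that $\mu:=\lambda+6\eta<1$ and $\sqrt n\,\eta<1$. Apply Lemma 1 with $n$ and $K=\lceil\eta^{-2}\rceil$. We work in $\mathbb R^G$, with standard basis $(\boldsymbol e_j)_{j\in G}$. Let $U$ be a finite $\eta$-net of the unit sphere, consisting of unit vectors.

A vector $u\in U$ has at most $K$ coordinates $j$ with $|u_j|>\eta$. List them in a tuple $\boldsymbol x\in G^K$, padded arbitrarily, and put $j(u)=\tau(\boldsymbol x)$. Then
$$|u_j|>\eta\quad\Longrightarrow\quad j\to j(u)\text{ is an arc}.\tag{3}$$
Define
$$y(u)=\mu u+\sqrt{1-\mu^2}\,\boldsymbol e_{j(u)},\qquad Y=\{y(u):u\in U\}.$$

*Roundness.* There are no loops, so $|u_{j(u)}|\le\eta$ and hence $\|y(u)\|^2\le1+\eta$. Given a unit vector $z$, choose $u\in U$ with $\|u-z\|\le\eta$. Then $\langle u,z\rangle\ge1-\eta$ and $|z_{j(u)}|\le2\eta$, so
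$$\langle y(u),z\rangle\ge\mu-3\eta=\lambda+3\eta .$$
Lemma 3 now gives a $\lambda$-round ReLU layer with centered features $v(u)=(y(u)-c)/(1+2\eta)$. These satisfy $\|v(u)-y(u)\|\le3\eta$.

*Small subnetworks.* Take any $k\le n$ neurons, with repetitions allowed, and let $u^1,\dots,u^k$ be their net points. Their tags form a set of at most $n$ vertices of $G$. By Lemma 1 this set induces an acyclic digraph. Number its elements $j_1,\dots,j_T$ so that every arc among them goes from a smaller index to a larger one, and write $j(u^i)=j_{s(i)}$.

By (3), $|u^i_{j_s}|\le\eta$ for all $s\ge s(i)$. Set these coordinates of $u^i$ to zero and normalize. The result is a unit vector $p_i$ with $\|p_i-u^i\|\le2\sqrt n\,\eta$. The vectors $y_i=\lambda p_i+q\boldsymbol e_{j_{s(i)}}$ satisfy the hypothesis of Lemma 2, and
$$\|v(u^i)-y_i\|\le\xi:=(9+2\sqrt n)\eta+q-\sqrt{1-\mu^2}.$$
Therefore every convex combination of the $v(u^i)$ has norm at least $r_k-\xi$. If $\lambda\le1/2$, their average has norm at least $w_k/k-\xi$.

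The number $\xi$ depends only on $\eta$, $n$ and $\lambda$, and it tends to $0$ with $\eta$. Taking $\eta$ small enough proves both statements for all $k\le n$ at once. ∎

#### Proof of Theorem 1(c)

Let $S_k=\sum_{j=0}^{k-1}q^{-2j}$. The claim is that $\sqrt{S_k}\le r_k^{-1}\le3\sqrt{S_k}$. We have
$$r_{k+1}^{-2}=1+(r_k^{-1}+\lambda)^2/q^2,\qquad S_{k+1}=1+S_k/q^2 .$$
Induction, with the triangle inequality in $\mathbb R^2$ for the upper bound, gives
$$\sqrt{S_k}\le r_k^{-1}\le\sqrt{S_k}+\lambda\sum_{j=1}^{k-1}q^{-j}.$$
The claim follows because
$$\frac1{S_k}\Big(\sum_{j=0}^{k-1}q^{-j}\Big)^2=\frac{1-q^k}{1+q^k}\cdot\frac{1+q}{1-q}\le\frac4{\lambda^2}.\qquad∎$$

#### Proof of Theorem 3

Fix $\eta>0$ with $\mu=\lambda+6\eta<1$, and let $d\to\infty$. Draw $M=\lceil(1-\mu^2)^{-d/2}\rceil$ points $y_i=g_i/\sqrt d$, with the $g_i$ independent standard Gaussians in $\mathbb R^d$. Let $Y$ consist of those with $1\le\|y_i\|\le1+\eta$. Each point is kept with probability tending to $1/2$, independently of its direction.

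For fixed $\beta\in(0,1)$, the spherical cap $\{u:\langle u,z\rangle\ge\beta\}$ has normalized measure $(1-\beta^2)^{d/2+o(d)}$. Take $\beta=\lambda+5\eta<\mu$. For a fixed unit $z$, the probability that no $y\in Y$ has $\langle y,z\rangle\ge\beta$ is then doubly exponentially small in $d$. Take a union bound over an $\eta$-net of size at most $(3/\eta)^d$. Since $\beta-\eta(1+\eta)\ge\lambda+3\eta$, we get $\operatorname{conv}Y\supseteq\mathcal B(\lambda+3\eta)$ with probability tending to $1$.

Put $t=(1-\mu^2)^n/2.8$. Then
$$M^n(et)^{(d-n+1)/2}=\mathcal O\big((e/2.8)^{d/2}\big)\to0 .$$
By Lemma 4, with probability tending to $1$, every affine combination of $n$ of the points has squared norm at least $t(d-n+1)/(nd)$. For large $d$ this exceeds $(1-\mu^2)^n/(2.9n)$.

Fix an outcome with both properties and apply Lemma 3. Every signed $A$ with $\|A\|_0\le n$ satisfies
$$\sqrt{\bar{\mathbb D}[A]}\ge\frac{\sqrt{(1-\mu^2)^n/(2.9n)}-\eta}{1+2\eta}.$$
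For small $\eta$ this is at least $\sqrt{(1-\lambda^2)^n/(3n)}$. ∎

#### Proof of Theorem 4

We use two published results, in which $C$ is an absolute constant.

- **Volume bound** (Bárány and Füredi, 1988; Carl and Pajor, 1988). The convex hull of $N$ points in the unit ball of $\mathbb R^d$ has at most $\big(C\log(1+N/d)/d\big)^{d/2}$ times the volume of that ball.
- **Net theorem** (Blumer et al., 1989). For any distribution on $\mathbb R^d$, with probability at least $0.9$, an i.i.d. sample of size at least $C(d/\alpha)\log(2/\alpha)$ meets every halfspace of measure at least $\alpha$.

Put $B(x)=\lambda^{-2}\log(1+\lambda^2x)$. By concavity, $B(x)\ge\min\{x,\lambda^{-2}\}\log2$, and $B(\lfloor x\rfloor)\ge B(x)/2$ for $x\ge1$. We prove the upper bound with convex weights and the lower bound with signed weights.

*Upper bound.* Since $q^{-2}\ge1+\lambda^2$, we have $r_n^{-2}\ge S_n\ge((1+\lambda^2)^n-1)/\lambda^2$. By Theorem 1(a), $\lceil B(1/\epsilon)/\log2\rceil$ neurons suffice when $\epsilon>0$.

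Now let $d$ be the dimension of $\operatorname{span}\{v_i\}$. If $d\ge\lambda^{-2}$, the volume bound gives $d\le C\lambda^{-2}\log(1+N/d)\le CB(N)$. Otherwise $d\le\min\{N,\lambda^{-2}\}\le B(N)/\log2$. By Carathéodory's theorem, $d+1=\mathcal O(B(N))$ neurons give zero loss.

*Lower bound.* Replace $N$ by $\lfloor\min\{N,1/\epsilon\}\rfloor$, so that $\epsilon\le1/N$. For a small absolute constant $c_0\le1/800$, put
$$d=\lfloor c_0B(N)\rfloor,\qquad n=\lfloor d/8\rfloor .$$
It suffices to show $n^*>n$, because $n+1>c_0B(N)/8$. This is trivial if $n=0$, so assume $n\ge1$.

Let $\Lambda=\log(N/d)$ and $\omega=N/n\ge e^\Lambda$. The inequality $\log(1+x)\le x/\sqrt{1+x}$, at $x=\lambda^2N$, gives
$$\Lambda\ge\log(1/c_0)+\tfrac12\log(1+\lambda^2N).$$
Hence $d\le\Lambda/(400\lambda^2)$. By the choice of $c_0$, we may also assume that $\Lambda$ and $\omega$ exceed any given absolute constant.

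Draw $g_1,\dots,g_N$ as in Lemma 4. Each of the following events has probability at least $0.9$.

1. $\|\bar g\|\le1$. This follows from $\mathbb E\|\bar g\|^2=e^{-\Lambda}$.
2. $\max_i\|g_i\|\le\sqrt d+\sqrt{2\log(10N)}\le4\sqrt d+\sqrt{2\Lambda}$. This follows from Gaussian concentration and a union bound.
3. $\operatorname{conv}\{g_i\}\supseteq\mathcal B(1.1\sqrt\Lambda)$. For unit $z$ and large $\Lambda$, the halfspace $\{x:\langle x,z\rangle\ge1.1\sqrt\Lambda\}$ has measure at least $\alpha=e^{-2\Lambda/3}$. The net theorem applies because $N=de^\Lambda$.
4. Every affine hull of $n$ of the points has squared distance at least $d\sqrt\omega/(4N)$ from $\bar g$. To see this, apply Lemma 4 with $t=\omega^{-1/2}$, using $d-n+1\ge\max\{7n,d/2\}$ and $\frac1n-\frac1N\ge\frac1{2n}$. The failure probability is at most $(e\omega)^n(e\omega^{-1/2})^{7n/2}=(e^{9/2}\omega^{-3/4})^n\le0.1$.

Fix an outcome in all four events. Let $R=5\sqrt d+\sqrt{2\Lambda}$ and $v_i=(g_i-\bar g)/R$. These vectors sum to zero and lie in the unit ball. Moreover,
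$$\lambda R\le\Big(\frac14+\frac1{\sqrt2}\Big)\sqrt\Lambda\le1.1\sqrt\Lambda-1,$$
so their convex hull contains $\mathcal B(\lambda)$. As in the proof of Lemma 3, they are the centered features of a ReLU layer with $N$ neurons.

Since $R^2\le42\,d\log\omega$, every signed $A$ with $\|A\|_0\le n$ has
$$\bar{\mathbb D}[A]\ge\frac{\sqrt\omega}{168\,N\log\omega}>\frac1N\ge\epsilon.\qquad∎$$

#### Proof of Theorem 5

Let $v_1,\dots,v_N\in\mathbb R^d$ be the centered features from Theorem 1(b), with $\delta=1/2$. The data are the points $(x,0,0)$ with $x\in\{-1,1\}^d$. In every layer, neuron $i$ computes
$$(x,s,t)\mapsto\big(x,\ s+|t|,\ \langle v_i,x\rangle\big).$$
The readout is $(s+|t|)/\sqrt2$.

The weights sum to one, so $x$ passes unchanged through pruned layers. The centered features of every layer are therefore isometric to the $v_i$, and every layer is $\lambda$-round. A full layer maps $(x,s,t)$ to $(x,s+|t|,0)$. Hence the unpruned map following any layer equals the readout, which is $1$-Lipschitz.

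The full network outputs $0$ on the data. If $b_\ell=\sum_i (A_\ell)_iv_i$, the pruned network outputs $2^{-1/2}\sum_\ell|\langle b_\ell,x\rangle|$. Khintchine's inequality states that $\mathbb E|\langle b,x\rangle|\ge\|b\|/\sqrt2$ for $x$ uniform on $\{-1,1\}^d$ (Szarek, 1976). Thus
$$\sqrt{\mathbb D}\ge\frac1{\sqrt2}\sum_\ell\mathbb E|\langle b_\ell,x\rangle|\ge\frac12\sum_\ell\|b_\ell\|\ge\frac1{2\sqrt2}\sum_\ell r_{n_\ell}.\qquad∎$$

### Proof of Technical Lemmas

#### Proof of Lemma 1

Fix a prime $p>n$. The set $G$ will be a finite vector space over $\mathbb F_p$. A *word* over $G$ is a sequence $\pi=((\boldsymbol x^t,a_t))_{t=1}^l$ with $1\le l\le n$, $\boldsymbol x^t\in G^K$ and $a_t\in[K]$. Its *size* is the number of distinct tuples $\boldsymbol x^t$. Its *value* is
$$\sum_{t=1}^l\big(\tau(\boldsymbol x^t)-x^t_{a_t}\big).$$
A loop or a directed cycle of length at most $n$ gives a word of value zero. So it suffices to construct, for $s=0,\dots,n$, a pair $(G_s,\tau_s)$ for which all words of size at most $s$ have nonzero value. For $s=0$ the condition is empty, and we take $G_0=\{0\}$.

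Let $\Pi$ be the finite set of words over $G_s$, and put $G_{s+1}=G_s\times\mathbb F_p^\Pi$. Write a tuple in $G_{s+1}^K$ as $(\boldsymbol x,\boldsymbol y)$, with $\boldsymbol x\in G_s^K$ and $\boldsymbol y=(y_a(\pi))_{a\in[K],\pi\in\Pi}$. The first component of $\tau_{s+1}(\boldsymbol x,\boldsymbol y)$ is $\tau_s(\boldsymbol x)$. To define its coordinate at $\pi=((\boldsymbol x^t,a_t))_t$, let $J=\{t:\boldsymbol x^t=\boldsymbol x\}$. The coordinate is $0$ if $J$ is empty. Otherwise it is
$$1+|J|^{-1}\sum_{t\in J}y_{a_t}(\pi),$$
which is well defined because $|J|<p$.

Consider a word $(((\boldsymbol x^t,\boldsymbol y^t),a_t))_{t=1}^l$ of size at most $s+1$, and let $\pi=((\boldsymbol x^t,a_t))_t$ be its projection. If $\pi$ has size at most $s$, the first component of the value is nonzero by induction.

Otherwise both words have size $s+1$, so $\boldsymbol x^t=\boldsymbol x^{t'}$ implies $\boldsymbol y^t=\boldsymbol y^{t'}$. Partition $[l]$ into classes of equal tuples. A class $J$ with common second part $\boldsymbol y$ contributes
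$$|J|\Big(1+|J|^{-1}\sum_{t\in J}y_{a_t}(\pi)\Big)-\sum_{t\in J}y_{a_t}(\pi)=|J|$$
to coordinate $\pi$ of the value. This coordinate therefore equals $l$, which is nonzero in $\mathbb F_p$. ∎

#### Proof of Lemma 2

We use induction on $k$, and assume $\lambda\le1/2$ wherever sums are discussed. If $k=1$, then $\|y_1\|=1$. Let $k\ge2$, let $s$ be the largest tag that occurs, and suppose $b$ of the vectors carry it.

If $b=k$, every convex combination has $\boldsymbol e_s$-coordinate $q\ge\sqrt{(1-\lambda)/2}=r_2\ge r_k$. The sum has squared norm at least $k^2q^2\ge k\ge w_k^2$, by (2).

Now let $b<k$. A convex combination of the $b$ vectors with tag $s$ has the form $y=\lambda p+q\boldsymbol e_s$, where $\|p\|\le1$ and $p\perp\boldsymbol e_s$. Every $x$ in the span of the other vectors is orthogonal to $\boldsymbol e_s$. So for $\beta\ge0$,
$$\|x+\beta y\|^2=\|x+\beta\lambda p\|^2+\beta^2q^2\ge(\|x\|-\beta\lambda)_+^2+\beta^2q^2.\tag{4}$$

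*Convex combinations.* Write the combination as $(1-\gamma)x'+\gamma y$, where $x'$ is a convex combination of the other $k-b$ vectors. By induction, $\|x'\|\ge r_{k-b}\ge r_{k-1}=:t$. By (4), the squared norm is at least
$$\big((1-\gamma)t-\gamma\lambda\big)_+^2+\gamma^2q^2 .$$
Let $\gamma_0=t/(t+\lambda)$. For $\gamma\le\gamma_0$ this expression equals $Q_t(\gamma)$. For $\gamma>\gamma_0$ it exceeds $\gamma_0^2q^2=Q_t(\gamma_0)$. In both cases (1) shows that it is at least $\varphi(t)^2=r_k^2$.

*Sums.* Put $w=w_{k-b}\ge1$. By induction and (4),
$$\Big\|\sum_iy_i\Big\|^2\ge(w-b\lambda)_+^2+b^2q^2 .$$
If $w\ge b\lambda$, the right side is $w^2-2b\lambda w+b^2$, which is at least $w_k^2$ by (2). If $w<b\lambda$, then $b>2$, and (2) gives $w_k^2\le b^2/4+b\le3b^2/4\le b^2q^2$. ∎

#### Proof of Lemma 3

Write $0=\sum_{y\in Y}\alpha_yy$ as a convex combination, and take $\lfloor M\alpha_y\rfloor+1$ copies of each $y$. For large $M$, the average $c$ of this list has $\|c\|\le\eta$. Let $v_1,\dots,v_N$ be the corresponding list of vectors $(y-c)/(1+2\eta)$. They sum to zero and lie in the unit ball. Their convex hull contains the ball of radius $(\lambda+2\eta)/(1+2\eta)\ge\lambda$ around the origin.

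To realize them, take the $m=d$ inputs $z^{(j)}=\sqrt d\,\boldsymbol e_j$ and the neurons $z\mapsto\langle v_i+\mathbf 1,z\rangle_+$, where $\mathbf 1$ is the all-ones vector. The entries of $v_i+\mathbf 1$ are nonnegative, so $h_i=v_i+\mathbf 1$ and the centered features are the $v_i$. ∎

#### Proof of Lemma 4

The affine hull is $\bar g_I+E$, where $\bar g_I$ is the average over $I$ and $E$ is spanned by the differences $g_i-g_j$ with $i,j\in I$. Almost surely $\dim E=n-1$. The centered Gaussian vectors $\bar g_I$ and $\bar g_I-\bar g$ are uncorrelated with these differences, and hence independent of $E$. Their covariances are $\frac1n$ and $\frac1n-\frac1N$ times the identity. Projecting them onto $E^\perp$ gives the two distributions.

For $t<1$, the tail estimate follows from the Chernoff bound $\mathbb P(\chi_k^2\le tk)\le(te^{1-t})^{k/2}$. For $t\ge1$ it is trivial. ∎
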